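\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat\lambda}

\newtcolorbox{algorithmbox}[1]{colback=blue!3,colframe=blue!45!black,
  boxrule=0.8pt,title={#1},fonttitle=\bfseries}

\title{A Projection-Free High-Accuracy Sampler\\for Smooth Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

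\begin{document}
\maketitle

\begin{abstract}
We study sampling from a density proportional to $e^{-f}$ on a convex set,
where $f$ is smooth and strongly convex. Hazan recently showed that if a ball
rolls freely inside the set, then gradients and supporting tangents suffice to
\emph{minimize} $f$ at a linear rate. We ask whether the same queries suffice
to \emph{sample} as cheaply as if there were no constraint.

They do. We give a black-box reduction to unconstrained sampling in which each
unconstrained query costs one gradient and one tangent. With current samplers
it uses $\widetilde O(\Lambda d^{1/5})$ queries in dimension $d$, where
$\Lambda$ is Hazan's condition number plus an entropy term. The dependence on
the accuracy and on the inverse temperature is polylogarithmic. Conversely,
$\Omega(\min\{d,\sqrt\Lambda\})$ tangents are necessary, even when the entropy
term dominates. If the rolling ball is replaced by one inscribed ball, then
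$\Omega(d)$ tangents are necessary already for constant $\Lambda$.
\end{abstract}

\section{Introduction}

Let $\K\subset\R^d$ be a convex body, and let $f$ be $\alpha$-strongly convex
with $\beta$-Lipschitz gradient. Our problem is to draw a sample from
\[
  \pi(dx)\propto e^{-f(x)}\one_\K(x)\,dx .
\]
Without the constraint, a well-conditioned target can be sampled to high
accuracy with far fewer than $d$ gradients. The methods that achieve this
require a smooth potential, and a hard constraint makes the potential jump to
infinity.

For optimization, Hazan~\cite{hazan} showed that the jump is harmless when a
ball of radius $\rho$ rolls freely inside $\K$. If $G$ bounds the gradient on
$\K$, his method converges linearly with condition number
$\beta/\alpha+G/(\alpha\rho)$, and it accesses $\K$ only through supporting
tangents. We prove a counterpart of this theorem for sampling.

The obvious approach is to replace the constraint by a quadratic penalty and
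discard infeasible samples. However, $\pi$ can press against the boundary with
a force of order $G+d/\rho$, and keeping the sample inside then takes a penalty
of stiffness $(G+d/\rho)^2$. We make no attempt to keep the sample inside. A
suitable soft wall produces an \emph{exact} sample from $e^{-f}$ on a randomly
dilated copy of the body, and we scale that sample back. By Pr\'ekopa's
theorem, the likelihood ratio of this rescaling is almost deterministic, so a
rejection step corrects it. The stiffness needed falls to about
$\beta+(G+d/\rho)/\rho$, which is linear in the force.

Our main guarantee is stated in terms of
\begin{equation}\label{eq:Lambda}
  \Lambda:=\frac\beta\alpha+\frac G{\alpha\rho}+\frac d{\alpha\rho^2}.
\end{equation}
Sampling from $\pi$ to total variation error $\eps$ reduces to
$\widetilde O(\Lambda)$ unconstrained sampling problems of logarithmic
condition number. Combined with the sampler of~\cite{picard}, this gives
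\[
  \widetilde O\big(\Lambda\,d^{1/5}\big)
\]
gradient and tangent queries. No warm start and no projection is used. Cooling
the target to $e^{-f/T}$ with $T<1$ does not increase $\Lambda$, and changes
the bound only by powers of $\log(1/T)$. As an example, consider a standard
Gaussian conditioned on a body inside $\B(0,O(\sqrt d))$ with $\rho=\sqrt d$.
The body may have probability $e^{-\Theta(d)}$, yet $\Lambda=O(1)$.

The last term of \eqref{eq:Lambda} has no analogue in optimization, and it
cannot be dropped. On some bodies where the first two terms are constant,
sampling takes $\Omega(\sqrt d)$ tangents. The cause is the possible presence
of flat boundary pieces, which cost nothing in Hazan's theorem.

\subsection{Related work}

We take the class of sets and the oracle from Hazan~\cite{hazan}, who builds on
the tangent repair of Levy and Krause~\cite{levykrause}. Liu and
Grimmer~\cite{liugrimmer} proved that a smooth set has a smooth squared gauge.
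Our wall is built from a localized form of their result.

Projected Langevin dynamics~\cite{bel} and its Moreau--Yosida
variant~\cite{brosse} apply to all convex bodies, with guarantees polynomial in
$1/\eps$. High-accuracy methods for general bodies include the ball
walk~\cite{cv}, In-and-Out~\cite{kvz}, and billiard dynamics, for which
see~\cite{lpst}. Smoothing followed by a rejection step also appears
in~\cite{terminal}. Theorem~\ref{thm:lower}(b) shows that no method based on
membership or tangent queries can attain our bound on general bodies, with the
inradius in place of $\rho$.

Our outer loop is the proximal sampler of Lee, Shen and Tian~\cite{lst}; see
also~\cite{ccsw}. Their treatment of composite targets assumes an oracle that
samples a Gaussian restricted to $\K$. Building such an oracle from tangents is
the main task here.

For unconstrained high-accuracy sampling, the dimension dependence was brought
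to $d^{1/2}$ in~\cite{ac,fyc}, and then to $d^{1/4}$ and $d^{1/5}$ by Chen,
Chewi, Lu and Zhang~\cite{bps,picard}. A $d^{o(1)}$ bound is known for total
variation error $1/10$ and condition number two~\cite{subpoly}. We do not
invoke it, because our reduction needs smaller error. A high-accuracy version
of it would transfer to smooth sets immediately.

Rescaling the container is the volume move of constant-pressure Monte
Carlo~\cite{mcdonald}, and the quantity $P$ below is the virial pressure.
Biasing the scale with a Gaussian weight is a form of umbrella
sampling~\cite{umbrella}. Deducing concentration from log-concavity of a
partition function is in the spirit of~\cite{fmw}. Our lower bound embeds a
rank-testing problem~\cite{swyz} in a convex body. It uses the Wishart
technique of Braverman, Hazan, Simchowitz and Woodworth~\cite{bhsw}, which was
applied to Gaussian sampling in~\cite{cdlln}.

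\section{Algorithm and Main Result}\label{sec:main}

A convex body $\K$ is \emph{$\rho$-smooth} if $\B(q-\rho n,\rho)\subseteq\K$
whenever $n$ is an outward unit normal at a boundary point $q$. As
in~\cite{hazan}, a \emph{tangent query} takes $x\in\K$ and $y\in\R^d$. It either
reports that $y\in\K$, or returns the point where $[x,y]$ leaves $\K$ and an
outward unit normal there. By one \emph{query} we mean at most one tangent query
and at most one evaluation of $(f,\nabla f)$. All oracles and arithmetic are
exact, and sampling errors are in total variation.

Fix any algorithm for unconstrained sampling in $\R^d$. Let $S(\kappa,\delta)$
bound its expected number of evaluations of $(U,\nabla U)$ when it samples from
the density proportional to $e^{-U}$ with error $\delta$. Here $U$ is smooth and
strongly convex with condition number at most $\kappa$, and its curvature
bounds and minimizer are given.

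\begin{theorem}[Sampling from tangents]\label{thm:main}
Let $\K\subset\R^d$ be a $\rho$-smooth convex body of diameter at most $D$. Let
$f:\R^d\to\R$ be $\alpha$-strongly convex and $\beta$-smooth, with
$\norm{\nabla f}\le G$ on $\K$. Suppose these parameters and a point $x_0\in\K$
are given. For $0<\eps<1$, put
\[
  \ell:=C_0\log\frac{(2+\Lambda)(2+\alpha\rho^2)}{\eps},
\]
where $C_0$ is a sufficiently large constant. One can sample from $\pi$ with
error at most $\eps$ using the following expected numbers of queries.
\begin{enumerate}
\item[(a)] In general,
$O\big(\Lambda\ell^3\,(S(C\ell,e^{-\ell})+\ell^2)\big)$, with absolute
constants.
\item[(b)] If $\min\{D^2,(d+\log(1/\eps))/\alpha\}\le a\rho^2$, then
$O\big(\ell\,S(C\Lambda\ell^2,e^{-\ell})+\Lambda\ell^3\big)$, with constants
depending only on $a$.
\end{enumerate}
If $f$ and $\partial\K$ are of class $C^2$, then so is every potential passed to
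the unconstrained sampler.
\end{theorem}

For $C^2$ potentials, the following bounds on $S(\kappa,\delta)$ are known, up
to factors polylogarithmic in $\kappa$, $d$ and $1/\delta$:
\[
  \kappa d^{1/2}\ \ \text{\cite{ac,fyc}},\qquad
  \kappa^{7/6}d^{1/6}+\kappa^{1/2}d^{1/4}\ \ \text{\cite{bps,picard}},\qquad
  \operatorname{poly}(\kappa)\,d^{1/5}\ \ \text{\cite{picard}}.
\]
They are used only in the next statement, which follows by substitution. Its
$C^2$ hypothesis is inherited from them and does not enter the bounds.

\begin{corollary}
If $f$ and $\partial\K$ are also $C^2$, then
$\Lambda d^{1/5}\operatorname{poly}(\ell)$ queries suffice. Under the
hypothesis of part~(b), so do
$(\Lambda^{7/6}d^{1/6}+\Lambda^{1/2}d^{1/4})\operatorname{poly}(\ell)$ queries.
\end{corollary}

The reduction also runs backwards. Restricting an unconstrained target to a
large ball around its mode gives an instance of part~(b) with
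$\Lambda\le2\kappa+1$. So for bounded $\Lambda$, the two problems have the same
high-accuracy dimension dependence, up to logarithms.

\paragraph{Initialization.}
We rescale so that $\rho=1$ for the rest of this section; then
$\alpha\Lambda=\beta+G+d$. By strong convexity we may assume
$D\le2G/\alpha\le2\Lambda$. One tangent query from $x_0$ towards a distant point
yields a ball $\B(o_0,1)\subseteq\K$.

\subsection{The outer reduction}

Fix a step size $h>0$. The outer loop relies on the following primitive.

\begin{algorithmbox}{Local sampling oracle}
Given $x\in\K$, draw $y\sim N(x,hI)$ and return a sample from
\[
  \pi_y(dz)\propto\exp\Big(-f(z)-\frac{\norm{z-y}^2}{2h}\Big)\one_\K(z)\,dz .
\]
\end{algorithmbox}

The next two statements are known; the first is the contraction of the proximal
sampler~\cite{lst,ccsw}. Appendix~\ref{app:outer} has short proofs.

\begin{proposition}[Outer contraction]\label{prop:outer}
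After $N$ successive calls to the local oracle, starting from $x_0$, the law of
the iterate is within $Dh^{-1/2}(1+\alpha h)^{-(N-1)}$ of $\pi$.
\end{proposition}

\begin{lemma}[Distance to the mode]\label{lem:tail}
Let $V:\R^d\to\R\cup\{+\infty\}$ be $\mu$-strongly convex with minimizer $m$,
and let $X$ have density proportional to $e^{-V}$. Then $\norm{X-m}$ is
stochastically dominated by the norm of an $N(0,I/\mu)$ vector. In particular,
$\norm{X-m}\le2\sqrt{(d+u)/\mu}$ with probability at least $1-e^{-u}$, for every
$u>0$.
\end{lemma}

We will dilate the body about a point that lies deep inside it and close to the
current iterate. The rolling ball provides such a point.

\begin{lemma}[Recentering]\label{lem:center}
Given $x\in\K$, one tangent query finds $o$ with $\B(o,1)\subseteq\K$ and
$\norm{o-x}\le1$.
\end{lemma}

\begin{proof}
If $x=o_0$, take $o=o_0$. Otherwise let $q$ be the point where the ray from
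$o_0$ through $x$ leaves $\K$, and let $n$ be the normal there. Write
$x=(1-\theta)o_0+\theta q$ with $\theta\in(0,1]$, and set $o=x-\theta n$. Then
$\B(o,1)=(1-\theta)\B(o_0,1)+\theta\B(q-n,1)\subseteq\K$.
\end{proof}

\subsection{The dilation step}\label{sec:dilation}

In this subsection $\K$ is $1$-smooth and contains $\B(0,1)$. We fix $R\ge1$
and allow implicit constants to depend on it. The function $F:\R^d\to\R$ is
$\mu$-strongly convex and $L$-smooth, and queries now evaluate $F$. We assume
\begin{equation}\label{eq:standing}
  \max\{d,\ \ell,\ \norm{\nabla F(0)}\}\le L,
  \qquad
  \ell\ge2+\log L+\log(L/\mu).
\end{equation}

\begin{proposition}[Removing the boundary]\label{prop:local}
There are a convex body $J$ with
$\K\cap\B(0,R)\subseteq J\subseteq\K\cap\B(0,2R)$ and an algorithm whose output
lies in $J$ and has law within $O(\ell e^{-\ell})$ of
\[
  \nu(dx)\propto e^{-F(x)}\one_J(x)\,dx .
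\]
Its expected number of queries is
$O(\ell\,S(\kappa,e^{-\ell})+\ell^2\sqrt\kappa)$, where $\kappa=O(L\ell/\mu)$.
\end{proposition}

Set
\[
  H:=16R^2L,\qquad \Delta:=\sqrt{H\ell},\qquad M:=144\Delta^2 .
\]
The wall is described by the next lemma. Appendix~\ref{app:wall} constructs it
by smoothly truncating the gauge of $\K$.

\begin{lemma}[One-tangent wall]\label{lem:wall}
There are a convex body $J$ as in Proposition~\ref{prop:local} and a convex
function $w:\R^d\to\R$, constant near $0$, such that
\begin{equation}\label{eq:levels}
  \{w\le s\}=(1+s)J\qquad\text{for all }s\ge-\tfrac12 .
\end{equation}
One tangent query gives $w$ and $\nabla w$ exactly at any point. For
$|\hl|\le H$, the potential
\[
  U_{\hl}(X):=F(X)-\log\int_{w(X)}^\infty e^{-\hl s-Ms^2/2}\,ds
\]
is $\mu$-strongly convex and $O(M)$-smooth on all of $\R^d$. It is $C^2$ if $F$
and $\partial\K$ are.
\end{lemma}

For $x\in J$ and $s>-1$, define the log-weight of a dilation and its derivative
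at $s=0$:
\[
  A_s(x):=F(x)-F((1+s)x)+d\log(1+s),
  \qquad
  P(x):=d-\ip{\nabla F(x)}x .
\]
We call $P$ the \emph{pressure}. The parameter $\hl$ is an estimate of its mean
$\lambda:=\E_\nu P$.

\begin{algorithmbox}{Dilation sampler}
A \emph{draw} with parameter $\hl$ is made as follows. Sample
$X\propto e^{-U_{\hl}}$ with the unconstrained sampler. Sample $s$ from the
density proportional to $e^{-\hl s-Ms^2/2}$ on $[w(X),\infty)$. If
$|s|\le1/4$, set $x=X/(1+s)$.
\begin{enumerate}
\item Start with $\hl=0$. Repeat $\lceil\log_2H\rceil$ times: make a draw, and
if $|s|\le1/4$, replace $\hl$ by $P(x)$.
\item Keeping $\hl$ fixed, make up to $O(\ell)$ further draws. Reject a draw if
$|s|>1/(6\Delta)$. Otherwise accept it with probability
\[
  \min\big\{1,\ \exp\big(\hl s-A_s(x)-3\big)\big\}.
\]
\item Return the first accepted $x$, or $0$ if there is none.
\end{enumerate}
\end{algorithmbox}

On $J$ we have $\norm x\le2R$, so $|P(x)|\le L+2R(L+2RL)\le H$. The function
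$s\mapsto A_s(x)$ is concave. Smoothness of $F$ and the inequality
$\log(1+s)\ge s-s^2$ therefore give
\begin{equation}\label{eq:taylor}
  sP(x)-Hs^2\le A_s(x)\le sP(x)
  \qquad(x\in J,\ |s|\le\tfrac12).
\end{equation}
For $|s|\le1/2$, let $\nu_s$ be the law of $X/(1+s)$ when $X$ has density
proportional to $e^{-F}$ on $(1+s)J$. Put $Z(s):=\int_{\{w\le s\}}e^{-F}$. A
change of variables gives
\begin{equation}\label{eq:change}
  Z(s)=Z(0)\,\E_\nu e^{A_s},
  \qquad
  \frac{d\nu_s}{d\nu}=\frac{e^{A_s}}{\E_\nu e^{A_s}}
  \qquad(|s|\le\tfrac12).
\end{equation}
The pressure can be of order $H$. The central point is that its fluctuations
are only of order $\sqrt H$.

\begin{lemma}[Pressure concentration]\label{lem:pressure}
The function $\log Z$ is concave, and $(\log Z)'(0)=\lambda$. For $|s|\le1/4$,
\[
  \nu_s\big(|P-\lambda|>6\max\{H|s|,\Delta\}\big)\le2e^{-\ell}.
\]
\end{lemma}

\begin{proof}
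The function $e^{-F(X)}\one\{w(X)\le s\}$ is log-concave in $(X,s)$, so $Z$ is
log-concave by Pr\'ekopa's theorem~\cite{prekopa}. The derivative at zero
follows from \eqref{eq:taylor} and \eqref{eq:change}. Hence
$\E_\nu e^{A_t}\le e^{\lambda t}$ for $|t|\le1/2$, and the lower bound in
\eqref{eq:taylor} gives
\begin{equation}\label{eq:mgf}
  \E_\nu e^{t(P-\lambda)}\le e^{Ht^2}\qquad(|t|\le\tfrac12).
\end{equation}
By Jensen's inequality, $\E_\nu e^{A_s}\ge e^{\lambda s-Hs^2}$. Thus
$d\nu_s/d\nu\le e^{s(P-\lambda)+Hs^2}$. Let $u=\max\{|s|,\sqrt{\ell/H}\}$,
which is at most $1/4$ by \eqref{eq:standing}. Then \eqref{eq:mgf} yields
\[
  \E_{\nu_s}e^{\pm u(P-\lambda)}\le e^{Hs^2+H(s\pm u)^2}\le e^{5Hu^2}.
\]
Markov's inequality gives
$\nu_s(|P-\lambda|>6Hu)\le2e^{-Hu^2}\le2e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By \eqref{eq:levels}, each point $x$ produced by a draw lies in $J$. So
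$|\hl|\le H$ throughout, and Lemma~\ref{lem:wall} always applies. Until the last
paragraph, suppose that $X$ is sampled exactly.

\paragraph{The law of a draw.}
The pair $(X,s)$ has density proportional to
\[
  e^{-F(X)}\,e^{-\hl s-Ms^2/2}\,\one\{w(X)\le s\}.
\]
Given $s\in[-1/4,1/4]$, the point $x$ therefore has law $\nu_s$. The marginal
of $s$ is proportional to $Z(s)e^{-\hl s-Ms^2/2}$. It is $M$-strongly
log-concave, and its logarithmic derivative at zero is $\lambda-\hl$. Its mode
$s_0$ thus satisfies
\begin{equation}\label{eq:mode}
  |s_0|\le|\lambda-\hl|/M .
\end{equation}
By Lemma~\ref{lem:tail}, $\sqrt M\,|s-s_0|$ is stochastically dominated by
$|N(0,1)|$.

\paragraph{Calibration.}
Let $\eta=|\hl-\lambda|\le2H$ be the error before a round of Step~1. With
probability at least $1-2e^{-\ell}$,
\[
  |s|\le\frac\eta M+\sqrt{\frac{2\ell}M}\le\frac14,
  \qquad\text{and hence}\qquad
  6H|s|\le\frac\eta{24}+\Delta .
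\]
By Lemma~\ref{lem:pressure}, with probability at least $1-4e^{-\ell}$ the new
error is at most
\[
  \max\{6\Delta,\ \eta/24+\Delta\}\le\max\{6\Delta,\ \eta/2\}.
\]
The initial error is at most $H$, and there are
$\lceil\log_2H\rceil=O(\ell)$ rounds. So, except with probability
$O(\ell e^{-\ell})$, Step~1 ends with $|\hl-\lambda|\le6\Delta$. Condition on
such a value of $\hl$.

\paragraph{The law of an accepted point.}
Put $\sigma=1/(6\Delta)=2/\sqrt M$. Call $x\in J$ \emph{typical} if
$|P(x)-\lambda|\le6\Delta$. For typical $x$ and $|s|\le\sigma$,
\eqref{eq:taylor} gives
\begin{equation}\label{eq:weight}
  |A_s(x)-\hl s|\le12\Delta\sigma+H\sigma^2\le3 .
\end{equation}
On $\{|s|\le\sigma\}$, the density of $(x,s)$ with respect to $\nu(dx)\,ds$ is
$c\,e^{A_s(x)-\hl s-Ms^2/2}$ for some constant $c$. Multiplying by the
acceptance probability leaves at most $c\,e^{-3-Ms^2/2}$. By \eqref{eq:weight},
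equality holds for typical $x$.

The density of an accepted point with respect to $\nu$ is therefore constant on
the typical set and no larger elsewhere. That constant must be at least one. So
the distance to $\nu$ is at most the $\nu$-measure of the atypical set, which is
at most $2e^{-\ell}$ by Lemma~\ref{lem:pressure}.

\paragraph{The acceptance rate.}
By \eqref{eq:mode}, $|s_0|\le1/(2\sqrt M)$. Hence $|s|\le\sigma$ with
probability at least $\Pr(|N(0,1)|\le3/2)\ge1/2$. Since $H\sigma\le\Delta$,
Lemma~\ref{lem:pressure} shows that $x$ is then typical with probability at
least $1/2$. By \eqref{eq:weight}, it is then accepted with probability at least
$e^{-6}$. So $O(\ell)$ draws contain an acceptance, except with probability
$e^{-\ell}$.

\paragraph{The cost of a draw.}
Write $U=U_{\hl}$, whose condition number is $\kappa=O(M/\mu)$. We have
$\norm{\nabla U(0)}=\norm{\nabla F(0)}\le L$. By \eqref{eq:standing},
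accelerated gradient descent finds in $O(\ell\sqrt\kappa)$ queries a point at
which the gradient $g$ has norm at most $\sqrt\mu\,e^{-\ell}$. This point is the
exact minimizer of $U-\ip g\cdot$, and we run the unconstrained sampler on that
potential with error $e^{-\ell}$. By \eqref{eq:tilt} in
Appendix~\ref{app:outer} and Pinsker's inequality, the law of $X$ is within
$2e^{-\ell}$ of the exact one. Summing costs and errors over the $O(\ell)$ draws
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L_1=\beta+G+d+\ell=\alpha\Lambda+\ell$. Since $1/\alpha\le\Lambda$, we have
$L_1/\alpha\le\Lambda(1+\ell)$. In both parts below, the second condition in
\eqref{eq:standing} holds once $C_0$ is large enough.

(a) Take $h=1/L_1$, and consider a call to the local oracle at $x\in\K$. With
probability at least $1-e^{-\ell}$ we have $\norm{y-x}\le2$; if this fails,
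return $x$. The function $F=f+\norm{\cdot-y}^2/(2h)$ is $L_1$-strongly convex
and $2L_1$-smooth, and $\norm{\nabla F(x)}\le3L_1$. Its minimizer $m$ over $\K$
satisfies
\[
  L_1\norm{x-m}^2\le\ip{\nabla F(x)-\nabla F(m)}{x-m}\le\ip{\nabla F(x)}{x-m},
\]
so $\norm{x-m}\le3$. Let $o$ be the point from Lemma~\ref{lem:center}. Then
$\norm{\nabla F(o)}\le G+3L_1\le4L_1$, and Lemma~\ref{lem:tail} gives
$\pi_y(\B(o,6))\ge1-e^{-\ell}$.

Apply Proposition~\ref{prop:local} with origin $o$, $R=6$, $\mu=L_1$ and
$L=4L_1$, so that $\kappa=O(\ell)$. The measure $\nu$ is $\pi_y$ conditioned on
a set of probability at least $1-e^{-\ell}$. This implements the local oracle
with error $O(\ell e^{-\ell})$, and the output is always feasible.

By Proposition~\ref{prop:outer}, $N=O(\ell L_1/\alpha)=O(\Lambda\ell^2)$ exact
calls give error $\eps/2$. The implementation adds error
$O(N\ell e^{-\ell})\le\eps/2$. Multiplying $N$ by the cost in
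Proposition~\ref{prop:local} gives the bound.

(b) We use Proposition~\ref{prop:local} once, with $F=f$, $\mu=\alpha$, $L=L_1$
and $R=2+3\sqrt a$. Then $\kappa=O(\Lambda\ell^2)$. It remains to find an origin
$o$ with $\B(o,1)\subseteq\K$ and $\pi(\B(o,R))\ge1-\eps/2$. If $D^2\le a$, take
$o=o_0$.

Otherwise we use \cite[Theorem~2.1]{hazan}, which reduces an objective gap $H_0$
to $\delta$ in $O((\beta/\alpha+G/\alpha)\log(H_0/\delta))$ queries. With
$H_0=GD\le2\alpha\Lambda^2$ and $\delta=\alpha/2$, it takes $O(\Lambda\ell)$
queries and returns a feasible point within distance $1$ of the mode of $\pi$.
Lemma~\ref{lem:center} then gives $o$ within distance $2$ of the mode. By
Lemma~\ref{lem:tail}, $\pi$ puts mass at least $1-\eps/2$ within distance
$2\sqrt{(d+\log(2/\eps))/\alpha}\le3\sqrt a$ of the mode.

The final assertion of the theorem follows from Lemma~\ref{lem:wall}.
\end{proof}

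\section{Lower bounds for tangent queries}\label{sec:lower}

We now show that both geometric terms in $\Lambda$ are needed, and so is the
rolling ball. In this section the potential is the known quadratic
\[
  f(x)=\frac\alpha2\norm x^2-bx_d,\qquad \alpha\ge1,\quad b\ge0,
\]
and every body satisfies $\B(0,1/2)\subseteq\K\subseteq\B(0,3)$. Thus
$\beta=\alpha$, and we take $G=3\alpha+b$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for $d\ge C$
and for every randomized algorithm.
\begin{enumerate}
\item[(a)] Let $\rho=1/12$ and $d+b\ge C\alpha$. If the algorithm has error at
most $1/4$ on every $\rho$-smooth body of this kind, then on one of them it
makes at least $c\min\{d,\sqrt\Lambda\}$ tangent queries in expectation.
\item[(b)] Let $\alpha=d^4$ and $b=6\alpha$. If the algorithm has error at most
$1/4$ on every body of this kind, smooth or not, then on one of them it makes at
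least $cd$ tangent queries in expectation.
\end{enumerate}
\end{theorem}

In part~(a), $\Lambda=37+(12b+144d)/\alpha$. For $\alpha=1$ and $b=0$, Hazan's
condition number is $37$, while sampling takes $\Omega(\sqrt d)$ tangents. In
part~(b), formula \eqref{eq:Lambda} with the inscribed radius $1/2$ in place of
$\rho$ gives $\Lambda\le20$, and $\ell=O(\log d)$.

The proof shows that a single sample reveals whether the body has a flat
direction, while tangents reveal this only slowly. The second half rests on the
following lemma, proved in Appendix~\ref{app:wishart} by the method
of~\cite{bhsw}.

\begin{lemma}[Hidden singularity]\label{lem:wishart}
Let $k\ge4$, and let $Y$ be a $k\times n$ matrix of independent standard
Gaussians. Suppose an algorithm adaptively multiplies $YY^\top$ by at most
$j\le k/2$ vectors. Then the laws of its output for $n=k-1$ and for $n=k+2$ are
within $O(\sqrt{j/k})$ of each other.
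\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_1\le1/2$ be a small absolute constant. In part~(a) take $\tau=2$ and
$k=\lfloor c_1\min\{d,\sqrt{(d+b)/\alpha}\}\rfloor$. In part~(b) take $\tau=1$
and $k=\lfloor c_1d\rfloor$. By enlarging $C$, we may assume that
$d+b\ge6\alpha$ and that $k$ exceeds any given constant. It suffices to prove a
lower bound of $\Omega(k)$.

\paragraph{The bodies.}
Write $x=(z,v)\in\R^k\times\R^{d-k}$. For a matrix $0\preceq W\preceq I$, define
\[
  Q(z):=(z^\top Wz)^{\tau/2}+(\norm z-1)_+^2,
  \qquad
  \Psi(x):=Q(z)+\norm v^2,
  \qquad
  \K_W:=\{\Psi\le1\}.
\]
This body is convex and lies between $\B(0,1/2)$ and $\B(0,3)$.

If $\tau=2$, then $\nabla\Psi$ is $4$-Lipschitz. At a boundary point $q$, the
gradient $g$ satisfies $1=\Psi(q)-\Psi(0)\le\ip gq$, so $\norm g\ge1/3$. The
bound $\Psi(y)\le1+\ip g{y-q}+2\norm{y-q}^2$ shows that
$\B(q-g/4,\norm g/4)\subseteq\K_W$. Hence $\K_W$ is $(1/12)$-smooth.

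Along a segment, $Wz$ is an affine function. Two products with $W$ therefore
determine $\Psi$ and a subgradient along the whole segment, and so they answer a
tangent query. Where $Wz=0$, we use the subgradient $0$ for the first term
of $Q$.

\paragraph{Singular $W$.}
Let $u$ be a unit vector with $Wu=0$, and write $z=tu+z'$ with $z'\perp u$. Set
$r=1/(30\sqrt\alpha)$. If $\norm{z'}>1/2$, then $\norm z>r$. Otherwise, given
$(z',v)$, the coordinate $t$ has density proportional to $e^{-\alpha t^2/2}$ on
an interval containing $[-1/2,1/2]$. Since $\alpha\ge1$,
\begin{equation}\label{eq:singular}
  \pi(\norm z\le r)\le\frac{1/15}{\int_{-1/2}^{1/2}e^{-t^2/2}\,dt}\le0.1 .
\end{equation}

\paragraph{Invertible $W$.}
Define
\[
  m(t):=\int_{\norm v\le t}e^{-f(0,v)}\,dv,
  \qquad
  \lambda:=(\log m)'(1).
\]
Dilating the unit ball gives $\lambda\ge d-k-\alpha$, because $x_d$ has
nonnegative mean under the normalized integrand. Translating the unit ball in
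the last coordinate gives $m(1+s)\ge m(1)e^{(b-\alpha)s-\alpha s^2/2}$ for
$s\ge0$, so $\lambda\ge b-\alpha$. Together,
\[
  \lambda\ge\max\{d/2,b\}-\alpha\ge(d+b)/6 .
\]
By Pr\'ekopa's theorem, $\log m$ is concave, and it is also increasing. So
$\chi(t):=-\log m(\sqrt{1-t})$ is convex on $[0,1)$, with $\chi'(0)=\lambda/2$.
Extend it by $+\infty$ for $t\ge1$. The marginal of $z$ has potential
\[
  \frac\alpha2\norm z^2+\chi(Q(z))=\frac\lambda2(z^\top Wz)^{\tau/2}+V(z).
\]
Here $V$ is even and convex, because $\chi(t)-\lambda t/2$ is convex and
nondecreasing on $[0,\infty)$.

If $\tau=2$, then $z$ has mean zero, and its covariance is at most
$(\lambda W)^{-1}$ by the Brascamp--Lieb inequality~\cite{bl}. If $\tau=1$, we
use that $V$ is nondecreasing along rays from the origin. In polar coordinates
for $W^{1/2}z$, this shows that $\norm{W^{1/2}z}$ is stochastically dominated by
a gamma variable with shape $k$ and rate $\lambda/2$. Its second moment is at
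most $8k^2/\lambda^2$. Therefore
\begin{equation}\label{eq:invertible}
  \E_\pi\norm z^2\le
  \begin{cases}
    \tr(W^{-1})/\lambda,&\tau=2,\\
    8k^2\tr(W^{-1})/\lambda^2,&\tau=1.
  \end{cases}
\end{equation}

\paragraph{The test.}
Let $W=YY^\top/(9k)$, with $Y$ as in Lemma~\ref{lem:wishart}. For both values of
$n$, we have $W\preceq I$ except with probability $e^{-\Omega(k)}$. If $n=k-1$,
then $W$ is singular and \eqref{eq:singular} applies.

If $n=k+2$, the inverse Wishart mean is $\E(YY^\top)^{-1}=I$, so
$\E\tr(W^{-1})=9k^2$. By our choice of $k$, the right side of
\eqref{eq:invertible} has expectation $O(c_1^2/\alpha)$ in both parts. For small
$c_1$, Markov's inequality shows that the event that $W\preceq I$ and
$\norm z>r$ has probability at most $0.1$.

Suppose the sampler makes at most $T$ tangent queries in expectation on every
admissible body. Run it on $\K_W$, stop it after $20T$ queries, and test whether
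it has produced an output with $\norm z>r$. This takes at most $40T$
matrix--vector products. The sampling error is at most $0.25$, and stopping
changes probabilities by at most $0.05$. So the test passes with probability at
least $0.6-e^{-\Omega(k)}$ when $n=k-1$, and at most $0.4+e^{-\Omega(k)}$ when
$n=k+2$. Lemma~\ref{lem:wishart} forces $T=\Omega(k)$.
\end{proof}

\section{Conclusion}

A smooth hard constraint can be removed from a strongly log-concave sampling
problem at the price of one tangent per gradient, with $\Lambda$ taking the role
of the condition number. Any improvement in unconstrained high-accuracy
sampling carries over to smooth sets.

The reduction needs exact tangents, and it evaluates $f$ and $\nabla f$ outside
$\K$. We have not determined the optimal dependence on $\Lambda$: our general
upper bound is linear, and our lower bound is a square root. Under the
hypothesis of Theorem~\ref{thm:main}(b), the sampling stage inherits any
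acceleration available without constraints. Whether this extends to all smooth
bodies remains open.

\begin{thebibliography}{99}\small

\bibitem{ac} J.~Altschuler and S.~Chewi. Faster high-accuracy log-concave
sampling via algorithmic warm starts. \emph{J.\ ACM}, 2024.

\bibitem{bobkov} S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to
Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom.\ Funct.\
Anal.}, 2000.

\bibitem{bl} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J.\ Funct.\ Anal.}, 1976.

\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The
gradient complexity of linear regression. \emph{COLT}, 2020.

\bibitem{brosse} N.~Brosse, A.~Durmus, \'E.~Moulines, and M.~Pereyra. Sampling
from a log-concave distribution with compact support with proximal Langevin
Monte Carlo. \emph{COLT}, 2017.

\bibitem{bel} S.~Bubeck, R.~Eldan, and J.~Lehec. Sampling from a log-concave
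distribution with projected Langevin Monte Carlo. \emph{Discrete Comput.\
Geom.}, 2018.

\bibitem{bps} F.~Chen, S.~Chewi, J.~Lu, and M.~S.~Zhang. Accelerated
high-accuracy sampling from a warm start via the proximal bouncy particle
sampler. arXiv:2609.06905.

\bibitem{picard} F.~Chen, S.~Chewi, J.~Lu, and M.~S.~Zhang. High-accuracy
simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.

\bibitem{ccsw} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis
for a proximal algorithm for sampling. \emph{COLT}, 2022.

\bibitem{cdlln} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query
lower bounds for log-concave sampling. \emph{FOCS}, 2023.

\bibitem{cv} B.~Cousins and S.~Vempala. Gaussian cooling and $O^*(n^3)$
algorithms for volume and Gaussian volume. \emph{SIAM J.\ Comput.}, 2018.

\bibitem{fyc} J.~Fan, B.~Yuan, and Y.~Chen. Improved dimension dependence of a
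proximal algorithm for sampling. \emph{COLT}, 2023.

\bibitem{fmw} M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of
information content for log-concave densities. \emph{High Dimensional
Probability VII}, 2016.

\bibitem{hazan} E.~Hazan. A linearly convergent projection-free algorithm for
smooth convex sets. arXiv preprint, August 2026.

\bibitem{terminal} \emph{High-accuracy sampling by smoothing and terminal
rejection}. arXiv:2612.42296.

\bibitem{kvz} Y.~Kook, S.~Vempala, and M.~S.~Zhang. In-and-Out: algorithmic
diffusion for sampling convex bodies. \emph{NeurIPS}, 2024.

\bibitem{lst} Y.~T.~Lee, R.~Shen, and K.~Tian. Structured logconcave sampling
with a restricted Gaussian oracle. \emph{COLT}, 2021.

\bibitem{levykrause} K.~Levy and A.~Krause. Projection free online learning over
smooth sets. \emph{AISTATS}, 2019.

\bibitem{liugrimmer} N.~Liu and B.~Grimmer. Gauges and accelerated optimization
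over smooth and/or strongly convex sets. arXiv preprint, 2023.

\bibitem{lpst} Y.~P.~Liu, R.~Peng, A.~Stepin, and C.~Tang. Near-optimal oracle
bounds for isotropic rounding. arXiv:2610.06706.

\bibitem{mcdonald} I.~R.~McDonald. $NpT$-ensemble Monte Carlo calculations for
binary liquid mixtures. \emph{Mol.\ Phys.}, 1972.

\bibitem{subpoly} OpenAI. Subpolynomial query complexity for well-conditioned
log-concave sampling. Preprint, github.com/openai/math, 2026.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci.\ Math.\ (Szeged)}, 1973.

\bibitem{swyz} X.~Sun, D.~Woodruff, G.~Yang, and J.~Zhang. Querying a matrix
through matrix-vector products. \emph{ICALP}, 2019.

\bibitem{umbrella} G.~Torrie and J.~Valleau. Nonphysical sampling distributions
in Monte Carlo free-energy estimation: umbrella sampling. \emph{J.\ Comput.\
Phys.}, 1977.

\end{thebibliography}

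\appendix

\section{The proximal reduction}\label{app:outer}

Let $\nu$ be $\mu$-strongly log-concave, possibly supported on a convex set. It
satisfies the logarithmic Sobolev and Talagrand inequalities~\cite{bobkov}:
\[
  \frac\mu2W_2(\nu',\nu)^2\le\mathrm{KL}(\nu'\,\|\,\nu)
  \le\frac1{2\mu}\E_{\nu'}\Big\lVert\nabla\log\frac{d\nu'}{d\nu}\Big\rVert^2 .
\]
For a linear tilt $\nu'\propto e^{\ip g\cdot}\nu$, they give
\begin{equation}\label{eq:tilt}
  \mathrm{KL}(\nu'\,\|\,\nu)\le\frac{\norm g^2}{2\mu},
  \qquad
  W_2(\nu',\nu)\le\frac{\norm g}\mu .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
The local oracle is a Gibbs step for the joint law of $x\sim\pi$ and
$y\sim N(x,hI)$, so it preserves $\pi$. The measure $\pi_y$ is
$(\alpha+1/h)$-strongly log-concave, and $\pi_{y'}$ is its tilt by $(y'-y)/h$.
By \eqref{eq:tilt},
\[
  W_2(\pi_y,\pi_{y'})\le\frac{\norm{y-y'}}{1+\alpha h}.
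\]
Adding independent Gaussian noise does not increase $W_2$. So after $N-1$ calls
the $W_2$ distance to $\pi$ is at most $D(1+\alpha h)^{-(N-1)}$. In the last
call, $N(x,hI)$ and $N(x',hI)$ are within $\norm{x-x'}/\sqrt h$ in total
variation, and sampling from $\pi_y$ cannot increase that distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For a unit vector $e$, the function $t\mapsto V(m+te)-\mu t^2/2$ is convex on
$[0,\infty)$ and minimized at $0$. Hence it is nondecreasing. The density of
$\norm{X-m}$ is therefore $t^{d-1}e^{-\mu t^2/2}$ times a nonincreasing
function, which proves the domination. A standard Gaussian vector has norm at
most $\sqrt d+\sqrt{2u}\le2\sqrt{d+u}$ with probability at least $1-e^{-u}$.
\end{proof}

\section{Construction of the wall}\label{app:wall}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Fix a random variable $\zeta$ with mean one and a $C^\infty$ density supported
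in $[1/2,3/2]$. For $u,v\ge0$ define
\[
  u\sqcup v:=\E\max\{u,\zeta v\}.
\]
This function is convex, positively homogeneous, nondecreasing in each
argument, and at least $\max\{u,v\}$. It equals $u$ if $u\ge3v/2$, and it equals
$v$ if $u\le v/2$. Away from the origin it is $C^\infty$, with bounded gradient
and with Hessian of norm $O(1/(u+v))$.

Let $p(x)=\inf\{t>0:x\in t\K\}$ be the gauge of $\K$, so that
$p(x)\le\norm x$. Set
\[
  p_1(x):=p(x)\sqcup\frac{\norm x}{2R},
  \qquad
  J:=\{p_1\le1\},
  \qquad
  w:=\big(p_1\sqcup\tfrac14\big)-1 .
\]
Both $p_1$ and $w$ are convex, and $p_1$ is positively homogeneous. We have
\[
  \max\Big\{p(x),\frac{\norm x}{2R}\Big\}\le p_1(x)
  \le\max\Big\{p(x),\frac{3\norm x}{4R}\Big\},
  \qquad
  p_1\le w+1\le\max\{p_1,\tfrac38\}.
\]
The first chain gives the inclusions for $J$, and the second gives
\eqref{eq:levels}. Also, $w$ is constant on $\B(0,1/8)$.

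\paragraph{Evaluation.}
The rolling ball makes the normal unique at each boundary point. So for
$x\ne0$ we have $\nabla p(x)=n/\ip nq$, where $q=x/p(x)$ and $n$ is the normal at
$q$. Query the segment from $0$ to $8Rx/\norm x$. If its endpoint is feasible,
then $p(x)\le\norm x/(8R)$, and $p_1=\norm\cdot/(2R)$ near $x$. Otherwise the
query returns $q$ and $n$. In both cases we know $w(x)$ and $\nabla w(x)$.

\paragraph{Smoothness of $w$.}
Let $(q,n)$ and $(q',n')$ be two boundary points with their normals. The point
$q-n+n'$ lies in $\K$, so $\ip{n'}{q-n+n'-q'}\le0$. Adding the symmetric
inequality gives $\norm{n-n'}^2\le\ip{n-n'}{q-q'}$. Hence the normal is
$1$-Lipschitz. Moreover $\ip nq\ge1$, since $\B(0,1)\subseteq\K$.

On the open cone where $p(x)>\norm x/(8R)$, we have $\norm q\le8R$. There the
maps $q$, $\nabla p$ and $\nabla p_1$ have local Lipschitz constant
$O(1/\norm x)$. On the open cone where $p(x)<\norm x/(4R)$, the function $p_1$
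equals $\norm x/(2R)$, so the same bound holds for $\nabla p_1$. The two cones
cover $\R^d\setminus\{0\}$. Since $w$ is constant near $0$, it follows that
$\norm{\nabla w}=O(1)$ and that $\nabla w$ has local Lipschitz constant
$O(1/(1+\norm x))$ everywhere.

\paragraph{Smoothness of the potential.}
Write $U_{\hl}=F+\phi\circ w$, where
$\phi(u)=-\log\int_u^\infty e^{-\hl s-Ms^2/2}\,ds$. Then
\[
  \phi'(u)=\sqrt M\,\mathsf h\big(\sqrt M\,u+\hl/\sqrt M\big),
  \qquad
  \mathsf h(t):=\frac{e^{-t^2/2}}{\int_t^\infty e^{-s^2/2}\,ds}.
\]
The Gaussian hazard rate $\mathsf h$ satisfies $0<\mathsf h'<1$ and
$0<\mathsf h(t)\le1+|t|$. Since $|\hl|\le M$, we get $0\le\phi''\le M$ and
$0\le\phi'(u)\le M(2+|u|)$. Thus $\phi\circ w$ is convex, and
$\phi'(w(x))=O(M(1+\norm x))$. By the bounds on $w$, the gradient
$\phi'(w)\nabla w$ has local Lipschitz constant $O(M)$ at every point, and so it
is globally $O(M)$-Lipschitz.

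If $\partial\K$ is $C^2$, then $p$ is $C^2$ away from the origin, so
$\phi\circ w$ is $C^2$ everywhere.
\end{proof}

\section{The Wishart comparison}\label{app:wishart}

\begin{proof}[Proof of Lemma~\ref{lem:wishart}]
We may assume that there are exactly $j$ query vectors and that they are
orthonormal. In an orthonormal basis that begins with the first of them, the
Bartlett decomposition reads
\[
  YY^\top=
  \begin{pmatrix}\xi^2&\xi g^\top\\ \xi g&gg^\top+Y'Y'^\top\end{pmatrix}.
\]
Here $\xi>0$, $\xi^2\sim\chi^2_n$, $g\sim N(0,I_{k-1})$, and $Y'$ is a
$(k-1)\times(n-1)$ standard Gaussian matrix, all independent. The first product
reveals exactly $(\xi,g)$. Given these, each later product is equivalent to a
product with $Y'Y'^\top$.

By induction, the output is a function, not depending on $n$, of the
algorithm's coins, of standard Gaussian vectors, and of variables with laws
$\chi^2_n,\dots,\chi^2_{n-j+1}$, all independent. Only the last group depends on
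$n$. Writing $\gamma$ for the logarithm of the gamma function,
\[
  \mathrm{KL}(\chi^2_i\,\|\,\chi^2_{i+3})
  =\gamma\Big(\frac{i+3}2\Big)-\gamma\Big(\frac i2\Big)
   -\frac32\gamma'\Big(\frac i2\Big)
  \le\frac98\gamma''\Big(\frac i2\Big)=O(1/i).
\]
Every index $i$ that occurs is at least $k/2$. So the total divergence is
$O(j/k)$, and Pinsker's inequality gives the claim.
\end{proof}

\end{document}
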